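\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\Var}{{\rm Var}}

\begin{document}

\title{Domains of Attraction of Pareto Distribution under Iteration of its Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pareto distributions are the absolutely continuous fixed points of the map $X\mapsto\max\{X/X',X'/X\}$, where $X'$ is an independent copy of $X$. In this paper we determine which absolutely continuous distributions they attract. The iterates $X_n$ converge to the Pareto distribution with parameter $\alpha$ if and only if $\ln P\{X_0>x\}/\ln x\to-\alpha$. If the support of $X_0$ has endpoints $0<a<b<\infty$, then $X_n^n$ converges to the Pareto distribution with parameter $1/\log_2(b/a)$, whatever the density. Both results are cases of one necessary and sufficient condition, which covers all regularly varying power normalizations. The convergence holds in total variation.
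\end{abstract}

{\small\textbf{keywords:} Pareto distribution, characterization, domain of attraction, large deviations, regular variation

\textbf{MSC(2020):} 60F05, 62E10, 60F10}

\section{Introduction}

A characterization by equality in distribution describes a family as the set of fixed points of a map. Such a map may also be iterated, and then the characterization may turn into a limit theorem. For the map $X\mapsto(X+X')/\sqrt2$ this is how one passes from a characterization of the normal law to the central limit theorem.

Obradovi\'c, Jovanovi\'c and Milo\v sevi\'c \cite{OJM} characterized the Pareto family by the equality in distribution of $X$ and $\max\{X/X',X'/X\}$, and built two goodness of fit tests which compare these two variables. On the logarithmic scale this is the theorem of Puri and Rubin \cite{PR} on $|Z-Z'|$. See \cite{LR} for the underlying functional equation and \cite{NV}, \cite{Volkova} for related tests. The tests measure how far one step of the map moves an alternative. We ask where the alternative ends up after many steps.

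The recursion $Z\mapsto|Z-Z'|$ was considered as a coarse-graining procedure by Teodorescu \cite{Teo}, who argued that it leads to a universal class of limit laws. Lu and Nowicki \cite{LN} studied its fixed points as the possible limits of the iteration. A relative with continuous time and integer values is the cluster-eating system, see \cite{CPS}. Iterated differences of dependent variables appear in models of Gilbreath's conjecture, see \cite{CHT}, \cite{Gil}. As far as we know, neither the domains of attraction nor the norming constants of the recursion have been determined.

In this paper we find both, for all regularly varying normalizations and with no smoothness assumption beyond the existence of a density. Light tails are the delicate case. The iterates then live on a shrinking scale, and on that scale they have to be kept away from the lattice fixed points of the map.

The proof uses three known ideas. The first is to follow the larger of the two parents through the iteration; for Gilbreath arrays see \cite[Remark 10.6]{Gil}. The second is Cram\'er's exponential tilting. The third is the extraction of fair coins from independent summands, familiar from ratio and local limit theorems, see \cite{KO}, \cite{DM}. In our case the laws of the summands are the unknown iterates themselves, so the coins have to be produced by induction.

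Section 2 contains the main theorem. In section 3 we represent the iterates as overshoots of a sum of independent variables. Sufficiency is proved in section 4 and necessity in section 5. In section 6 we apply the theorem to alternatives from \cite{OJM} and show that absolute continuity cannot be replaced by continuity.

\section{The Iterated Characterization and its Limit}

We write $\mathcal P(\alpha)$ for the law with distribution function $1-x^{-\alpha}$, $x\geq1$. Let $X_0$ be an absolutely continuous random variable whose support has a positive left endpoint, and let
\begin{equation*}
X_{n+1}=\max\Big\{\frac{X_n}{X_n'},\frac{X_n'}{X_n}\Big\},
\end{equation*}
where $X_n'$ is an independent copy of $X_n$. Multiplying $X_0$ by a constant does not change $X_1$, so we take the left endpoint to be 1. Put $Z_n=\ln X_n$. Then $Z_{n+1}=|Z_n-Z_n'|$, and each $Z_n$ has a density $f_n$. Let
\begin{equation*}
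u(t)=-\ln P\{Z_0>t\},\qquad Q(s)=\inf\{t\geq0:u(t)\geq s\},\quad s>0.
\end{equation*}
The function $Q$ is positive and increasing, and $u(Q(s))=s$.

A positive sequence $a_n$ is regularly varying with index $\beta$ if $a_{\lceil sn\rceil}/a_n\to s^\beta$ for all $s>0$. The convergence is then locally uniform, and $a_k/a_n\leq C(n/k)^C$ for $1\leq k\leq n$ (see \cite{BGT}). With the convention $0^0=1$, define
\begin{equation*}
J_\rho=\int\limits_0^1\frac{dr}{1+r^{1-\rho}}\quad(\rho\in\mathbb R),\qquad
\kappa_\rho=\rho^{-\rho}J_\rho^{\,1-\rho}\quad(\rho\geq0).
\end{equation*}
In particular $\kappa_0=\ln2$, $\kappa_{1/2}=2\sqrt{1-\ln2}$ and $\kappa_1=1$.

\begin{theorem}\label{main}
Let $a_n$ be regularly varying with index $\rho-1$, $\rho\in\mathbb R$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $X_n^{1/a_n}$ converges to $\mathcal P(1)$ in distribution;
\item[(ii)] $X_n^{1/a_n}$ converges to $\mathcal P(1)$ in total variation;
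\item[(iii)] $\rho\geq0$ and $Q(n)\sim\kappa_\rho\,na_n$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{tail}
$X_n$ converges to $\mathcal P(\alpha)$ if and only if $\ln P\{X_0>x\}/\ln x\to-\alpha$ as $x\to\infty$.
\end{corollary}

\begin{corollary}\label{bounded}
If the support of $X_0$ has endpoints $0<a<b<\infty$, then $X_n^n$ converges in total variation to $\mathcal P(1/\log_2(b/a))$.
\end{corollary}

For the first corollary take $a_n=1/\alpha$ and note that $Q(n)\sim n/\alpha$ is equivalent to $u(t)\sim\alpha t$. For the second, $Q(n)\to\ln(b/a)$, and we take $a_n=\ln(b/a)/(n\ln2)$.

Before proving the theorem we make a reduction. Let $Q_1$ be the function $Q$ of the variable $Z_1$. For $t\geq0$ and $h>0$,
\begin{equation*}
P\{Z_0\leq h\}P\{Z_0>t+h\}\leq P\{Z_1>t\}\leq2P\{Z_0>t\}.
\end{equation*}
Hence $Q_1(s)\leq Q(s+\ln2)$ and $Q(s)\leq Q_1(s+c_h)+h$, where $c_h=-\ln P\{Z_0\leq h\}<\infty$. Since $h$ is arbitrary, $Q\sim Q_1$ whenever one of them is regularly varying. Also $a_{n+1}\sim a_n$. We may therefore start from $Z_1$, and \emph{in sections 3--5 we assume that every $Z_k$, $k\geq0$, is the absolute difference of two i.i.d. variables}.

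The letters $c,C$ denote positive constants which may change from line to line. In section 3 they are absolute.

\section{Representation of the Iterates}

Let $Z,Y_0,Y_1,\ldots$ be independent, with $Z$ distributed as $Z_0$ and $Y_k$ as $Z_k$. Put
\begin{equation*}
W_n=\sum_{k<n}Y_k,\qquad D=Z-W_n,\qquad G_n(w)=2^nP\{W_n<w\}.
\end{equation*}
We write $P_n^*$ and $E_n^*$ for probability and expectation conditioned on $D>0$.

\begin{lemma}\label{rep}
We have $P\{D>0\}=2^{-n}$, and under $P_n^*$ the variable $D$ is distributed as $Z_n$. Moreover,
\begin{gather}
EG_n(Z)=1,\qquad G_n(w)\leq e^{u(w)},\label{G}\\
P_n^*\{Z\leq Q(n),\ \ln G_n(Z)\geq u(Z)-\sqrt n\}\to1.\label{touch}
\end{gather}
\end{lemma}

\pf Let $S_n(t)=P\{Z_n>t\}$. By symmetry $S_{n+1}(t)=2ES_n(t+Y_n)$ for $t\geq0$, so by induction $S_n(t)=2^nP\{Z-W_n>t\}$. This gives the first two claims and $EG_n(Z)=1$. Since $G_n$ is nondecreasing, $G_n(w)P\{Z>w\}\leq1$.

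Next, $P_n^*\{Z>Q(n)\}\leq(2/e)^n$. The law of $Z$ under $P_n^*$ has density $G_n$ with respect to its law under $P$, and $u(Z)$ is standard exponential under $P$. So the rest of the complement of the event in \eqref{touch} has $P_n^*$-probability at most $E[e^{u(Z)-\sqrt n};\,u(Z)\leq n]=ne^{-\sqrt n}$. \epf

For $\theta>0$ let $\phi_k(\theta)=Ee^{-\theta Y_k}$. With $n$ fixed, let $P_\theta$ be the measure with density $e^{-\theta W_n}/\prod_{k<n}\phi_k(\theta)$ with respect to $P$. The $Y_k$ remain independent under $P_\theta$. Put
\begin{equation*}
\Lambda_n(\theta)=\sum_{k<n}\ln(2\phi_k(\theta)),\qquad m_n(\theta)=-\Lambda_n'(\theta)=E_\theta W_n.
\end{equation*}
Markov's inequality gives
\begin{equation}\label{chernoff}
\ln G_n(w)\leq\Lambda_n(\theta)+\theta w,\qquad\theta,w>0.
\end{equation}

\begin{lemma}\label{mom}
Let $b_k$ be a median of $Y_k$. For $k<n$ and $\theta>0$,
\begin{equation*}
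E_\theta(\theta Y_k)^2\leq64,\qquad\Var_\theta Y_k\geq c(E_\theta Y_k)^2,\qquad\phi_k(\theta)\geq\frac c{1+\theta b_k}.
\end{equation*}
\end{lemma}

\pf The variable $V=\theta Y_k$ is distributed as $|U-U'|$ with $U,U'$ i.i.d. Fix $h>0$ and let $p_j=P\{jh\leq U<(j+1)h\}$. If $ih\leq|U-U'|<(i+1)h$, the indices of the cells containing $U$ and $U'$ differ by $i$ or $i+1$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{cells}
P\{ih\leq V<(i+1)h\}\leq4\sum_jp_j^2\leq4P\{V\leq h\},\qquad i=0,1,\ldots
\end{equation}
Take $h=1$ and use $\phi_k(\theta)\geq e^{-1}P\{V\leq1\}$. We get $E_\theta V^2\leq4e\sum_{i\geq0}(i+1)^2e^{-i}<64$. We also get $\frac12\leq4(1+\theta b_k)P\{V\leq1\}$, which proves the third inequality.

Let $v=E_\theta V\leq8$. By Markov's inequality and \eqref{cells} with $h=v/2$,
\begin{equation*}
\frac12\leq P_\theta\{V<2v\}\leq\frac{16P\{V\leq v/2\}}{\phi_k(\theta)}\leq16e^4P_\theta\{V\leq v/2\}.
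\end{equation*}
Hence $\Var_\theta V\geq cv^2$. \epf

For $n\geq1$ and $w>0$ define $\theta_n(w)$ as the solution $\theta$ of
\begin{equation}\label{theta}
w=m_n(\theta)+\frac{12\sqrt n}\theta.
\end{equation}
Since $m_n(\theta)\leq8n/\theta$, the right side decreases in $\theta$ from $\infty$ to 0, so the solution exists and is unique. The right side increases in $n$, and therefore so does $\theta_n(w)$.

\begin{lemma}\label{tilt}
Let $\theta=\theta_n(w)$. Then
\begin{gather}
\theta_n(w)\leq20n/w,\qquad-Cn/w^2\leq\theta_n'(w)<0,\label{lip}\\
P(\,\cdot\mid W_n<w)\leq2e^{24\sqrt n}P_\theta(\cdot),\label{dom}\\
\ln G_n(w)=\Lambda_n(\theta)+\theta w+O(\sqrt n).\label{ld}
\end{gather}
For $|w'-w|\leq w/2$ and $n\geq2$,
\begin{equation}\label{incr}
\ln\frac{G_n(w')}{G_n(w)}=(w'-w)\theta_n(w)+O\Big(\frac{n(w'-w)^2}{w^2}+\sqrt n\ln n\Big).
\end{equation}
\end{lemma}

\pf From \eqref{theta} we have $12\sqrt n\leq\theta w\leq20n$. By lemma \ref{mom},
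\begin{equation*}
-\frac{dw}{d\theta}=\sum_{k<n}\Var_\theta Y_k+\frac{12\sqrt n}{\theta^2}
\geq\frac cn\Big(m_n(\theta)^2+\Big(\frac{12\sqrt n}\theta\Big)^2\Big)\geq\frac{cw^2}{2n}.
\end{equation*}
This proves \eqref{lip}.

Under $P_\theta$ the variable $\theta(w-W_n)$ has mean $12\sqrt n$ and variance at most $64n$. It therefore lies in $(0,24\sqrt n)$ with probability at least $\frac12$. Now \eqref{dom} and \eqref{ld} follow from the identity, valid for any event $\mathcal A$,
\begin{equation*}
2^nP(\mathcal A,\,W_n<w)=e^{\Lambda_n(\theta)+\theta w}E_\theta\big[e^{-\theta(w-W_n)};\,\mathcal A,\,W_n<w\big].
\end{equation*}

By \eqref{theta}, the derivative of $\Lambda_n(\theta_n(w))+w\theta_n(w)$ is $\theta_n(w)+12\sqrt n\,(\ln\theta_n(w))'$. Integrate it from $w$ to $w'$. The bounds on $\theta w$ show that the second term contributes $O(\sqrt n\ln n)$. So \eqref{incr} follows from \eqref{lip} and \eqref{ld}. \epf

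\section{Sufficiency of the Condition}

In this section we prove that (iii) implies (ii). Thus $Q$ is regularly varying with index $\rho\geq0$. Put
\begin{equation*}
\tau_n=\frac n{Q(n)},\qquad\Theta=\theta_n(Z),\qquad\xi_n=\frac Z{Q(n)},\qquad\zeta_n=\frac\Theta{\tau_n}.
\end{equation*}
We must show that $\kappa_\rho\tau_nZ_n$ tends to the standard exponential law in total variation. Convergence in probability always refers to $P_n^*$. Fix an integer $\nu$ such that
\begin{equation}\label{nu}
\tfrac12\leq\tau_k/\tau_n\leq\nu\qquad\text{whenever }n/2\leq k<n.
\end{equation}

\subsection{Smoothness of the iterates}

Let $\omega_k(\delta)=\int_{-\infty}^\infty|f_k(t+\delta)-f_k(t)|\,dt$ for $\delta>0$. This function is subadditive and tends to 0 as $\delta\to0$. We call the pair $(n,\delta)$ \emph{admissible} if $n\geq4$ and $\omega_k(\delta)\leq2^{-12}$ for all $n/2\leq k<n$. The next lemma shows that this fixed amount of smoothness in the earlier iterates gives much more in the $n$th.

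\begin{lemma}\label{switch}
(a) If $(n,\delta)$ is admissible, then for every measurable $g$ with $|g|\leq1$,
\begin{equation}\label{sw}
\big|E_n^*[g(Z,D-\delta);\,D>\delta]-E_n^*[e^{-\delta\Theta}g(Z,D)]\big|\leq Cn^{-1/5},
\end{equation}
where $C$ is absolute.

(b) For each $\gamma\in(0,\frac1{100})$ there is $\eta(\gamma)>0$ such that, as $n\to\infty$,
\begin{equation*}
\omega_n(\delta)\leq80\gamma+o(1),\qquad P_n^*\{Z\geq n\delta/32\}\to1,
\end{equation*}
uniformly over $\delta\leq\eta(\gamma)/\tau_n$ for which $(n,\delta)$ is admissible.
\end{lemma}

\pf (a) Let $h_k(t)=\min\{f_k(t),f_k(t+\delta)\}$ on $\bigcup_{j\geq0}[2j\delta,(2j+1)\delta)$, and $h_k=0$ elsewhere. Then $h_k(t)+h_k(t-\delta)\leq f_k(t)$ and $2\int h_k\geq1-\omega_k(\delta)$. So we can realize the independent variables $Y_k$ as
\begin{equation*}
Y_k=A_k+\delta\iota_k\varepsilon_k,
\end{equation*}
where $A_k\geq0$, $\iota_k\in\{0,1\}$, $P\{\iota_k=0\}\leq\omega_k(\delta)$, and $\varepsilon_k\in\{0,1\}$ is a fair coin independent of $(A_k,\iota_k)$. Summing over $k<n$, put
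\begin{equation*}
A=\sum A_k,\qquad N=\sum\iota_k,\qquad B=\sum\iota_k\varepsilon_k.
\end{equation*}
Then $W_n=A+\delta B$. Given $(A,N)$, the variable $B$ is binomial with $N$ trials. Its success probability is $\frac12$ under $P$ and $1/(1+e^{\delta\theta})$ under $P_\theta$.

If $N<n/8$, then $\iota_k=0$ for at least $n/4$ indices in $[n/2,n)$. This has probability at most $2^n2^{-3n}$, so $P_n^*\{N<n/8\}\leq2^{-n}$.

Let $p=1/(1+e^{\delta\Theta})$, a function of $Z$. Given $Z=w$, the remaining variables have under $P_n^*$ the law $P(\,\cdot\mid W_n<w)$. So \eqref{dom} and Hoeffding's inequality \cite{Hoe} give
\begin{equation*}
P_n^*\{|B-pN|>n^{4/5}\}\leq4\exp(24\sqrt n-2n^{3/5}).
\end{equation*}
Thus, outside an event of $P_n^*$-probability at most $Cn^{-1/5}$,
\begin{equation}\label{good}
N\geq n/8,\qquad|B/N-p|\leq8n^{-1/5}.
\end{equation}

The identity $\binom Nb(N-b)=\binom N{b+1}(b+1)$ implies, for bounded $H$,
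\begin{equation*}
E[H(Z,N,D)(N-B)]=E[H(Z,N,D+\delta)B].
\end{equation*}
Take $H=2^ng(Z,D-\delta)\,{\rm I}\{D>\delta\}/(N(1-p))$ for $N\geq1$, and $H=0$ for $N=0$. We obtain
\begin{equation*}
E_n^*\Big[g(Z,D-\delta)\frac{1-B/N}{1-p};\,D>\delta,\,N\geq1\Big]=E_n^*\Big[g(Z,D)\frac{B/N}{1-p};\,N\geq1\Big].
\end{equation*}
Since $1-p\geq\frac12$ and $p/(1-p)=e^{-\delta\Theta}$, \eqref{sw} follows from \eqref{good}.

(b) Let $x=\gamma^{2\rho}/4$ and $\eta(\gamma)=\gamma x$. For large $n$ we have $2xQ(n)\leq Q(\gamma^2n)$. We claim that, with probability tending to 1 uniformly in $\delta$,
\begin{equation}\label{small}
1-e^{-\delta\Theta}\leq40\gamma.
\end{equation}
If $Z\geq xQ(n)$, then $\delta\Theta\leq20\gamma$ by \eqref{lip}. To treat smaller $Z$, note that $A<xQ(n)$ implies $W_n\leq A+n\delta<2xQ(n)$. By Hoeffding's inequality given $(A,N)$, and by \eqref{G},
\begin{align*}
P_n^*\{Z<xQ(n),\ B<N/2-\gamma n\}&\leq2^nP\{A<xQ(n)\}e^{-2\gamma^2n}\\
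&\leq G_n(2xQ(n))e^{-2\gamma^2n}\leq e^{-\gamma^2n}.
\end{align*}
If $B\geq N/2-\gamma n$ and \eqref{good} holds, then $p\geq\frac12-10\gamma$ for large $n$. In that case $1-e^{-\delta\Theta}=(1-2p)/(1-p)\leq40\gamma$. This proves the claim.

Apply \eqref{sw} with $g(z,t)={\rm sign}(f_n(t+\delta)-f_n(t))$ and with $g=1$. It shows that both $\int_0^\infty|f_n(t+\delta)-f_n(t)|\,dt$ and $\int_0^\delta f_n(t)\,dt$ are at most $E_n^*(1-e^{-\delta\Theta})+Cn^{-1/5}$. Their sum is $\omega_n(\delta)$, so $\omega_n(\delta)\leq80\gamma+o(1)$.

Finally, \eqref{small} gives $p\geq\frac38$. With \eqref{good} this gives $B\geq n/32$ for large $n$, and $Z>\delta B$. \epf

\begin{lemma}\label{smooth}
The densities of $\tau_nZ_n$, $n\geq1$, are equicontinuous in $L^1$ under translations. There is $c_0>0$ such that $P_n^*\{c_0\leq\xi_n\leq1\}\to1$. Uniformly for bounded $t\geq0$,
\begin{equation}\label{mix}
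P\{\tau_nZ_n>t\}=E_n^*e^{-t\zeta_n}+o(1).
\end{equation}
\end{lemma}

\pf Let $\gamma_0=2^{-12}/(100\nu)$. Choose $n_0\geq4$ so that for $n\geq n_0$ the term $o(1)$ in lemma \ref{switch}(b), with $\gamma=\gamma_0$, is at most $20\gamma_0$. This choice does not depend on $\delta$. Then choose $0<\eta_0\leq\eta(\gamma_0)$ so small that
\begin{equation}\label{ind}
\omega_k(\delta)\leq100\gamma_0\qquad\text{for all }\delta\leq\eta_0/\tau_k
\end{equation}
holds for $1\leq k<n_0$.

Let $n\geq n_0$, suppose that \eqref{ind} holds for $1\leq k<n$, and let $\delta\leq\eta_0/\tau_n$. For $n/2\leq k<n$, \eqref{nu} gives $\omega_k(\delta)\leq\nu\,\omega_k(\delta/\nu)\leq2^{-12}$. So $(n,\delta)$ is admissible, and lemma \ref{switch}(b) gives \eqref{ind} for $k=n$. By induction, all pairs with $n\geq n_0$ and $\delta\leq\eta_0/\tau_n$ are admissible.

Lemma \ref{switch}(b) with arbitrary $\gamma$ now gives the equicontinuity. With $\gamma=\gamma_0$ and $\delta=\eta_0/\tau_n$, together with \eqref{touch}, it gives the second claim for $c_0=\eta_0/32$.

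For $0<t\leq T$ let $j=\lceil T/\eta_0\rceil$ and $\delta=t/(j\tau_n)$. Apply \eqref{sw} with
\begin{equation*}
g(z,v)=e^{-i\delta\theta_n(z)}{\rm I}\{v>(j-i-1)\delta\},\qquad i=0,\ldots,j-1.
\end{equation*}
The sum telescopes to $P_n^*\{D>j\delta\}=E_n^*e^{-j\delta\Theta}+O(jn^{-1/5})$, which is \eqref{mix}. \epf

\subsection{The mixing distribution}

By \eqref{mix}, $\tau_nZ_n$ is close to an exponential variable with random rate $\zeta_n$. We first locate this rate and then show that it is asymptotically nonrandom.

\begin{lemma}\label{locate}
There are $0<c_1<c_2$ such that $P_n^*\{c_1\leq\zeta_n\leq c_2\}\to1$, and
\begin{equation}\label{curve}
\rho^\rho\zeta_n-(\xi_n\zeta_n)^{1-\rho}\to0\quad\text{in probability}.
\end{equation}
\end{lemma}

\pf Let $y_n(x)=\theta_n(xQ(n))/\tau_n$, so that $\zeta_n=y_n(\xi_n)$. By \eqref{lip} the functions $y_n$ are decreasing, and on $[c_0,1]$ they are uniformly bounded and uniformly Lipschitz. We work on the event in \eqref{touch} intersected with $\{\xi_n\geq c_0\}$. There \eqref{G} and \eqref{incr} give, for $|h|\leq c_0/2$,
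\begin{equation}\label{tangent}
h\zeta_n\leq\frac{u((\xi_n+h)Q(n))-u(\xi_nQ(n))}n+Ch^2+o(1).
\end{equation}

Let $\rho>0$. Then $u(xQ(n))/n\to x^{1/\rho}$ locally uniformly. Using \eqref{tangent} with small $h$ of both signs, we get $\zeta_n=\rho^{-1}\xi_n^{1/\rho-1}+o(1)$. Both claims follow.

Let $\rho=0$. Then $u(xQ(n))=o(n)$ for every $x<1$. For small fixed $h>0$, \eqref{tangent} gives
\begin{equation}\label{flat}
\zeta_n\leq Ch+o(1)\qquad\text{if }\xi_n\leq1-2h.
\end{equation}
Hence $0\leq\zeta_n-y_n(1)\leq Ch+o(1)$ in this case. The same bound holds for $\xi_n>1-2h$ by the Lipschitz property. So $\zeta_n-y_n(1)\to0$ in probability.

Suppose that $y_n(1)\to0$ along a subsequence. Since $\theta_k\leq\theta_n$ and $Q$ is slowly varying, along this subsequence
\begin{equation*}
y_k(1)\leq2y_n(Q(k)/Q(n))\to0\qquad\text{uniformly for }n/2\leq k<n.
\end{equation*}
By \eqref{mix} and \eqref{nu}, $P\{\tau_nZ_k\leq t\}\to0$ for each $t$, and so $\phi_k(\tau_n)\to0$, uniformly for these $k$. Thus $\Lambda_n(\tau_n)/n\to-\infty$, and \eqref{chernoff} gives $G_n(Q(n))\to0$. This contradicts $1=EG_n(Z)\leq G_n(Q(n))+(2/e)^n$.

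Therefore $\liminf y_n(1)>0$, which gives the first claim. Then \eqref{flat} forces $\xi_n\to1$ in probability, and \eqref{curve} follows. \epf

Let $\pi_n$ be the $P_n^*$-law of $\zeta_n$ conditioned on $[c_1,c_2]$, and let $\lambda_n=\tau_n\int y\,\pi_n(dy)$. For the finitely many $n\geq0$ for which this is undefined, put $\lambda_n=1$ and let $\pi_n$ be a point mass. Define
\begin{equation*}
K_n(s,y)=\frac1n\sum_{k<sn}q_k,\qquad q_k=\frac y{\lambda_k/\tau_n+y},
\end{equation*}
and $\Xi_n(s,y)=\ln y-(1-\rho)\ln K_n(s,y)$. Then
\begin{equation*}
y\,\frac{\partial\Xi_n}{\partial y}=1-(1-\rho)\frac{\sum q_k(1-q_k)}{\sum q_k}\in\Big[\frac{\sum q_k^2}{\sum q_k},\,1+\rho\Big].
\end{equation*}
For $(s,y)$ in a compact subset of $(0,\infty)^2$ and large $n$, we have $q_k\geq c$ when $sn/2\leq k<sn$. Hence on such a set
\begin{equation}\label{mono}
c\leq K_n\leq C,\qquad c\leq\frac{\partial\Xi_n}{\partial y}\leq C.
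\end{equation}

\begin{lemma}\label{pure}
The variables $\lambda_nZ_n$ converge in distribution to the standard exponential law, and
\begin{equation}\label{rec}
\rho^\rho\frac{\lambda_n}{\tau_n}=\Big(\frac1n\sum_{k<n}\frac{\lambda_n}{\lambda_k+\lambda_n}\Big)^{1-\rho}+o(1).
\end{equation}
\end{lemma}

\pf By \eqref{mix} and lemma \ref{locate}, $P\{\tau_kZ_k>t\}=\int e^{-ty}\pi_k(dy)+o(1)$. This is uniform in all $t\geq0$, since both tails are monotone and the integral is at most $e^{-c_1t}$. The map from the law of $U$ to that of $|U-U'|$ is Lipschitz in the Kolmogorov distance. So for $n/2\leq k<n$ and $t=\tau_k/\tau_n\in[\frac12,\nu]$,
\begin{align*}
&P\{\tau_nZ_{k+1}>1\}-P\{\tau_nZ_k>1\}
=\iint\Big(\frac{2y'}{y+y'}-1\Big)e^{-ty}\pi_k(dy)\pi_k(dy')+o(1)\\
&\qquad=\frac12\iint\frac{(y'-y)(e^{-ty}-e^{-ty'})}{y+y'}\pi_k(dy)\pi_k(dy')+o(1)
\geq c\,\Var\,\pi_k-o(1).
\end{align*}
The sum of the left sides over these $k$ is at most 1. Hence $\sum_{n/2\leq k<n}\Var\,\pi_k=o(n)$, and adding dyadic blocks gives $\sum_{k<n}\Var\,\pi_k=o(n)$. Thus $\lambda_kZ_k$ tends to the standard exponential law along a set of indices of density one.

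Let $\theta=y\tau_n$ with $y\in[c_1,c_2]$, and fix $\epsilon>0$. For $k$ in that set with $\epsilon n\leq k<n$, the ratio $\theta/\lambda_k$ stays in a compact subset of $(0,\infty)$. So, uniformly in such $k$ and $y$,
\begin{equation*}
E_\theta(\theta Y_k)=\frac{E\,\theta Y_ke^{-\theta Y_k}}{Ee^{-\theta Y_k}}=\frac\theta{\lambda_k+\theta}+o(1).
\end{equation*}
For the other $\epsilon n+o(n)$ indices we use $E_\theta(\theta Y_k)\leq8$. Since $\epsilon$ is arbitrary, $\theta m_n(\theta)/n=K_n(1,y)+o(1)$ uniformly in $y$.

By \eqref{theta}, $\xi_n\zeta_n=\Theta m_n(\Theta)/n+12/\sqrt n$. So \eqref{curve} says that $\Xi_n(1,\zeta_n)\to-\ln(\rho^\rho)$ in probability. By \eqref{mono}, with probability tending to 1 the variable $\zeta_n$ lies in a nonrandom interval of length $o(1)$. Hence $\zeta_n-\lambda_n/\tau_n\to0$ in probability. This gives the first claim by \eqref{mix}, and \eqref{rec} by \eqref{mono}. \epf

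\subsection{The norming constants}

\begin{lemma}\label{const}
We have $\lambda_n/\tau_n\to\kappa_\rho$.
\end{lemma}

\pf For $\rho=1$ this is \eqref{rec}, so let $\rho\neq1$. The functions $K_n$ are locally Lipschitz in $y$, uniformly in $n$, and $|K_n(s,y)-K_n(s',y)|\leq|s-s'|+1/n$. Thus every subsequence has a further subsequence along which $K_n$ tends locally uniformly to a continuous function $K>0$. We work along such a subsequence.

Fix $s>0$. Since $\tau_{\lceil sn\rceil}/\tau_n\to s^{1-\rho}$, every limit point $y$ of $\lambda_{\lceil sn\rceil}/\tau_n$ lies in $[c_1s^{1-\rho},c_2s^{1-\rho}]$. By \eqref{rec} with $\lceil sn\rceil$ in place of $n$, it satisfies
\begin{equation}\label{limit}
\rho^\rho y=K(s,y)^{1-\rho}.
\end{equation}
By \eqref{mono} this equation has at most one solution. So $\lambda_{\lceil sn\rceil}/\tau_n$ converges to this solution $\lambda(s)$. Uniqueness and the continuity of $K$ show that $\lambda$ is continuous. By bounded convergence,
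\begin{equation*}
K(s,y)=\int\limits_0^s\frac y{\lambda(r)+y}\,dr.
\end{equation*}
This is strictly increasing in $s$, so by \eqref{limit} the function $\lambda$ is injective.

Put $j(s)=K(s,\lambda(s))=(\rho^\rho\lambda(s))^{1/(1-\rho)}$. It is continuous and injective, and $j(s)/s$ lies between two positive constants. So $j$ is an increasing bijection of $(0,\infty)$, and its inverse has the form $v\mapsto vg(v)$ with $g$ bounded. With $\chi(x)=1/(1+x^{1-\rho})$ we have
\begin{equation*}
j(s)=\int\limits_0^s\chi\Big(\frac{j(r)}{j(s)}\Big)dr.
\end{equation*}
Insert $\chi(z)=\frac12-\int_z^1\chi'(x)\,dx$, change the order of integration and divide by $v=j(s)$. The equation becomes linear:
\begin{equation*}
1=\frac{g(v)}2-\int\limits_0^1x\chi'(x)g(xv)\,dx,\qquad v>0.
\end{equation*}
Since $\int_0^1x\chi'(x)\,dx=\frac12-J_\rho$, the constant $1/J_\rho$ is a solution. Since $\chi'$ has constant sign,
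\begin{equation*}
\tfrac12\sup|g-1/J_\rho|\leq|\tfrac12-J_\rho|\,\sup|g-1/J_\rho|.
\end{equation*}
As $0<J_\rho<1$, we get $g\equiv1/J_\rho$. Hence $j(1)=J_\rho$ and $\lambda(1)=\kappa_\rho$, whichever subsequence was chosen. \epf

By lemmas \ref{pure} and \ref{const}, $\kappa_\rho\tau_nZ_n$ converges in distribution to the standard exponential law. Its densities are tight and, by lemma \ref{smooth}, equicontinuous in $L^1$. By the Kolmogorov-Riesz theorem they are relatively compact in $L^1$, so the convergence holds in total variation. Since $1/a_n\sim\kappa_\rho\tau_n$, this proves (ii).

\section{Necessity of the Condition}

Clearly (ii) implies (i), so it remains to derive (iii) from (i). Let $Z_n/a_n$ converge in distribution to the standard exponential law. Put $R_n=na_n$, $J=J_\rho$ and, for $y>0$,
\begin{equation*}
L(y)=\int\limits_0^1\ln\frac2{1+yr^{\rho-1}}\,dr,\qquad M(y)=-L'(y)=\int\limits_0^1\frac{dr}{r^{1-\rho}+y}.
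\end{equation*}
We have $M(1)=J$ and, by integration by parts, $L(1)=(\rho-1)J$.

Let $\theta=y/a_n$. For $k=\lceil rn\rceil$, $0<r<1$, we have $\theta a_k\to yr^{\rho-1}$. Therefore
\begin{equation*}
\phi_k(\theta)\to\frac1{1+yr^{\rho-1}},\qquad E_\theta(\theta Y_k)\to\frac y{r^{1-\rho}+y}.
\end{equation*}
Since $b_k\leq Ca_k$ for $k\geq1$, lemma \ref{mom} gives $0\leq-\ln\phi_k(\theta)\leq C+C\ln(n/k)$ for $1\leq k<n$. It also gives $\ln\phi_0(\theta)=O(\ln n)$ and $E_\theta(\theta Y_k)\leq8$. By dominated convergence,
\begin{equation}\label{LM}
\Lambda_n(y/a_n)/n\to L(y),\qquad m_n(y/a_n)/R_n\to M(y).
\end{equation}

\begin{lemma}\label{upper}
We have $\rho\geq0$ and $\limsup Q(n)/R_n\leq\kappa_\rho$.
\end{lemma}

\pf The function $\psi(y)=L(y)+yM(y)$ is strictly decreasing, with $\psi(0+)=\ln2$ and $\psi(1)=\rho J$. Let $w_n$ correspond to $\theta=y/a_n$ in \eqref{theta}. By \eqref{LM}, $w_n\sim M(y)R_n$. By \eqref{G} and \eqref{ld},
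\begin{equation*}
u(w_n)\geq\ln G_n(w_n)=n\psi(y)+o(n).
\end{equation*}
So $Q(\sigma n)\leq w_n$ for large $n$ if $0<\sigma<\psi(y)$. Since $R_n$ is regularly varying with index $\rho$, we get
\begin{equation*}
\limsup Q(n)/R_n\leq M(y)\psi(y)^{-\rho}\qquad\text{whenever }\psi(y)>0.
\end{equation*}
As $Q(n)\geq Q(1)>0$, the sequence $R_n$ cannot tend to 0, so $\rho\geq0$. Then $\psi(y)>0$ for $y<1$, and letting $y\uparrow1$ gives the bound $J(\rho J)^{-\rho}=\kappa_\rho$. \epf

\begin{lemma}\label{lower}
We have $\liminf Q(n)/R_n\geq\kappa_\rho$.
\end{lemma}

\pf Let $\Psi(x)=\inf_{y>0}(L(y)+xy)$. By \eqref{chernoff} and \eqref{LM},
\begin{equation}\label{Psi}
\limsup\frac1n\ln G_n(xR_n)\leq\Psi(x)\leq\rho J+x-J.
\end{equation}
Fix $0<x_0<J<x_1$.

If $\rho=0$, then $G_n(x_0R_n)\to0$. From $EG_n(Z)=1$ we get $2^nP\{Z>x_0R_n\}\geq\frac12$, and hence $Q(n)\geq x_0R_n$, for large $n$. Let $x_0\uparrow J=\kappa_0$.

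Now let $\rho>0$ and $U(x)=(x/\kappa_\rho)^{1/\rho}$. Lemma \ref{upper} gives $\liminf u(xR_n)/n\geq U(x)$. We show that
\begin{equation}\label{strict}
\Psi(x)<U(x)\qquad\text{for }x\neq J.
\end{equation}
The function $\Psi$ is differentiable, with $\Psi'(M(y))=y$ and $\Psi'(x)=0$ for $x\geq M(0+)$. Also $U'(x)=(x/J)^{1/\rho-1}$. So a critical point of $\Psi-U$ has the form $x=M(y)$, where
\begin{equation*}
y^\rho=(M(y)/J)^{1-\rho},\quad\text{or equivalently}\quad y=(yM(y)/J)^{1-\rho}.
\end{equation*}
Since $M(y)$ decreases and $yM(y)$ increases, the only solution is $y=1$. This follows from the first form for $\rho\leq1$ and from the second for $\rho>1$. Moreover $\Psi-U$ tends to $-\infty$ at 0 and at $\infty$, and $\Psi(J)=\rho J=U(J)$. This proves \eqref{strict}.

Choose $x_2>x_1$ with $U(x_2)>\ln2$. By \eqref{strict} and $\Psi(0+)=-\infty$, the set $[0,x_0]\cup[x_1,x_2]$ is covered by finitely many intervals $[x',x'']$ with $\Psi(x'')<U(x')$. The event $Z/R_n\in[x',x'']$ contributes at most $G_n(x''R_n)e^{-u(x'R_n)}\to0$ to $EG_n(Z)$. The event $Z>x_2R_n$ contributes at most $2^ne^{-u(x_2R_n)}\to0$. Since $EG_n(Z)=1$, for large $n$ we have
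\begin{equation*}
G_n(x_1R_n)\,e^{-u(x_0R_n)}\geq\tfrac12.
\end{equation*}
By \eqref{Psi}, $Q(\sigma n)\geq x_0R_n$ for large $n$ whenever $\sigma>\rho J+x_1-J$. Hence $\liminf Q(n)/R_n\geq x_0\sigma^{-\rho}$. Let $x_0,x_1\to J$ and $\sigma\to\rho J$. \epf

Lemmas \ref{upper} and \ref{lower} give (iii), and the proof of theorem \ref{main} is complete.

\section{Examples}

We now apply the theorem to families used as alternatives in \cite{OJM}. Those usually defined on $[0,\infty)$ are shifted by 1. Table \ref{tab} gives exponents $1/a_n$ for which $X_n^{1/a_n}$ converges to $\mathcal P(1)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
distribution of $X_0$ & $Q(s)\sim$ & $1/a_n$\\\hline
mixture of $\mathcal P(\alpha)$ and $\mathcal P(\beta)$, $\alpha<\beta$ & $s/\alpha$ & $\alpha$\\
log-gamma with rate $\beta$ & $s/\beta$ & $\beta$\\
log-Weibull with tail $e^{-\alpha(\ln x)^{1/\rho}}$ & $(s/\alpha)^\rho$ & $\kappa_\rho\alpha^\rho n^{1-\rho}$\\
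log-normal with parameter $\sigma$ & $\sigma\sqrt{2s}$ & $\sqrt{2(1-\ln2)n}/\sigma$\\
Weibull with shape $\beta$ & $(\ln s)/\beta$ & $\beta n/\log_2n$\\
half-normal & $(\ln s)/2$ & $2n/\log_2n$\\
gamma & $\ln s$ & $n/\log_2n$\\\hline
\end{tabular}
\caption{Norming exponents for different initial distributions}
\label{tab}
\end{table}

Both test statistics of \cite{OJM} are unchanged when the sample is raised to a positive power. So in all these cases, for a fixed sample size, the power of either test against the law of $X_n$ tends to the size of the test.

\begin{example}
Let $P\{X_0>x\}=x^{-\alpha}e^{-\alpha\sin\ln x}$, $x\geq1$. This tail is not regularly varying, so $X_0$ belongs to no Fr\'echet domain of attraction for maxima. Nevertheless $X_n$ converges to $\mathcal P(\alpha)$ by corollary \ref{tail}.
\end{example}

\begin{example}
Let $Z_0$ be uniform on $[0,1]$. By corollary \ref{bounded}, $Z_n$ is asymptotically exponential with rate $n\ln2$. As an illustration, direct integration gives $f_1(0)=2$, $f_2(0)=\frac83$ and $f_3(0)=\frac{352}{105}$. The increments $0.667$ and $0.686$ are already close to $\ln2\approx0.693$.
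\end{example}

The limit in corollary \ref{bounded} does not depend on the density, but the existence of a density cannot be dropped.

\begin{theorem}
There is a continuous distribution of $X_0$ with support $[1,e]$ for which $X_n^n$ converges to no Pareto distribution.
\end{theorem}

\pf The laws of $Z_0$ on $[0,1]$ form a compact metric space under weak convergence, and the law of $Z_n$ depends continuously on that of $Z_0$. Let $O_m$ be the set of laws for which $P\{1\leq nZ_n\leq2\}<1/m$ for some $n\geq m$. It is open by the portmanteau theorem. If $Z_0$ takes values in $q^{-1}\mathbb Z$, so does every $Z_n$, and the probability above is 0 for $n>2q$. Hence $O_m$ is dense. The continuous laws with support $[0,1]$ form a dense $G_\delta$ set. By Baire's theorem one of them lies in every $O_m$. For this law $\liminf P\{e\leq X_n^n\leq e^2\}=0$. \epf

\section{Conclusion}

We turned the characterization from \cite{OJM} into a limit theorem. Under a regularly varying power normalization, an absolutely continuous distribution is attracted to the Pareto family exactly when its logarithmic quantile function $Q$ is regularly varying. The exponent is then $\kappa_\rho n/Q(n)$.

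Thus the iteration forgets everything about the initial distribution except its extreme quantiles. For a bounded distribution it retains only the ratio of the endpoints of the support. Rates of convergence, and normalizations which are not regularly varying, are not covered by our results.

\end{document}
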